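# AN EXACT CRITERION FOR THE EXISTENCE OF MULTIPLIERS IN CONTINUOUS-DISCRETE 2-D CONTROL SYSTEMS WITH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Linear optimal control problems for continuous-discrete 2-D systems with mixed cone constraints are studied for square-summable signals that are band-limited in the continuous variable. We characterize the systems in which every optimal solution has measure multipliers, for all linear costs and right-hand sides. The criterion consists of a closed range condition and a Slater condition for a 1-D system. The closed convex cones are arbitrary, and no stability is assumed. The criterion is also equivalent to strong duality with a uniform bound on a dual solution. Multipliers that are functions exist for all data only when no inequality constraint is effective. Transfer function tests are derived for stable systems whose mixed constraint cone has interior points.

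## 1. Introduction

Two-dimensional (2-D) models describe processes that evolve in two independent directions (Kaczorek, 1985). In a repetitive process, for example, one variable counts the passes and the other may run continuously along a pass (Rogers and Owens, 1992). Optimization problems for such systems have been considered by Dymkov (1996; 1997; 1998) and Dymkou (2006).

Our starting point is Theorem 2 of Dymkov (1997). It asserts that, whenever a linear continuous-discrete problem with mixed cone constraints has an optimal solution, its dual is solvable, the two values agree, and complementary slackness holds pointwise. The multipliers there are functions of the same class as the states. The proof treats a sum of closed cones as closed, and it computes the dual of a cone of functions pointwise. Neither step is valid in general for band-limited functions. Section 4 gives a stable, strictly feasible scalar problem for which the conclusion fails. (The pages of that paper containing its definitions and standing assumptions were not available to us. We have reconstructed the setting from its notation, its adjoint system and its discrete counterpart, and we use none of its results.)

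General duality theory does not tell us for which systems such a theorem holds. The relevant function cones have no interior points. The known exact conditions are abstract closedness or normal cone conditions, which remain to be verified for each right-hand side (Tiba and Zălinescu, 2004; Boţ *et al.*, 2008). Conditions of Slater type are tied to the *boundedness* of the set of multipliers (Gauvin, 1977; Zowe and Kurcyusz, 1979). They are not ordinarily necessary for existence, as finite linear programs show. Recent duality theorems for cone-valued trajectories of 1-D systems (Vladu *et al.*, 2026) and for extremal problems of Fourier analysis (Kolountzakis *et al.*, 2025; Berdysheva *et al.*, 2026) do not cover the present problem.

We allow the multipliers to be measures and determine exactly which systems have them for all data (Theorem 1). Mere existence turns out to force a uniform Slater condition on all inequalities that the variables can influence. This in turn gives strong duality, even without a primal solution, and a bound independent of the right-hand sides. Corollary 1 identifies the systems for which function multipliers suffice for all data. Corollary 2 describes the multipliers of polyhedral constraints. Section 3 gives matrix tests for stable systems.

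Several tools are borrowed. Lemma 4 is the closed cone argument of Kretschmer (1961). Lemma 7 uses the decay argument of Demko *et al.* (1984) and Sjöstrand's commutator method (see Shin and Sun, 2009). Spaces of amalgam type also appear in the duality theory of Berdysheva *et al.* (2026). The test in Theorem 2 is akin to the positivity criterion of Einsiedler *et al.* (2003) for polynomial modules.

## 2. Problem Formulation for Continuous-Discrete 2-D Systems

Let $E,V,F$ be finite-dimensional real Euclidean spaces. Complex spaces are included by using $\mathrm{Re}(\cdot,\cdot)$. Fix $\sigma>0$. For a Euclidean space $Y$, let $W_Y$ consist of the functions in $L^2(\mathbb R;Y)$ whose spectrum (the support of the Fourier transform) lies in $[-\sigma,\sigma]$. By the Paley–Wiener theorem, these are the square-integrable restrictions of entire functions of exponential type at most $\sigma$. The Hilbert space $l_2(W_Y)$ of square-summable sequences indexed by $t\in\mathbb Z_+=\{0,1,\dots\}$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

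The problem is to maximize
$$J(x,u)=\langle p,x\rangle+\langle r,u\rangle \tag{1}$$
over $x\in l_2(W_E)$ and $u\in l_2(W_V)$ such that, for all $t\in\mathbb Z_+$ and $s\in\mathbb R$,
$$x(t+1,s)=Ax(t,s)+D\,\partial_sx(t,s)+Bu(t,s)+g(t,s), \tag{2}$$
$$z(t,s):=Px(t,s)+Qu(t,s)-b(t,s)\in K_1,\quad u(t,s)\in K_2,\quad x(0,s)\in K_3. \tag{3}$$
Here $A,D,B,P,Q$ are linear maps, and $K_1\subset F$, $K_2\subset V$, $K_3\subset E$ are closed convex cones. Together with $\sigma$ they form the *system*. The *data* are $p,g\in l_2(W_E)$, $r\in l_2(W_V)$ and $b\in l_2(W_F)$. Dymkov's problem has $r=g=0$, and its cost on the initial function is absorbed in $p(0,\cdot)$.

We write $L_i$ for the span of $K_i$ and $\pi_i$ for the orthogonal projection onto $L_i$. The dual of a cone $K$ is $K^*=\{n:(n,a)\ge0\text{ for all }a\in K\}$.

### 2.1. Preliminaries and the Adjoint System

We begin with a form of the Plancherel–Pólya inequality.

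**Lemma 1.** *If $\phi\in L^2(\mathbb R;Y)$ has spectrum in $[-\varepsilon,\varepsilon]$ and $N>0$, then*
$$\sum_{m\in\mathbb Z}\ \sup_{[mN,(m+1)N]}|\phi|^2\le(N^{-1}+2\varepsilon)\|\phi\|^2.$$

*Proof.* On an interval of length $N$ we have $\sup|\phi|^2\le N^{-1}\int|\phi|^2+2\int|\phi||\phi'|$. Sum over the intervals and use $\|\phi'\|\le\varepsilon\|\phi\|$. ■

Call the sets $\{t\}\times[m,m+1)$, $m\in\mathbb Z$, *cells*. Let $M_Y$ be the space of $Y$-valued Radon measures $v$ on $\mathbb Z_+\times\mathbb R$ such that
$$\|v\|_M^2:=\sum_{\text{cells }\Delta}|v|(\Delta)^2<\infty .$$
By Lemma 1, the pairing $\langle v,\phi\rangle=\int(\phi,\mathrm dv)$ satisfies $|\langle v,\phi\rangle|\le\sqrt{1+2\sigma}\,\|v\|_M\|\phi\|$ for $\phi\in l_2(W_Y)$. Hence $\langle Sv,\phi\rangle=\langle v,\phi\rangle$ defines a bounded operator $S:M_Y\to l_2(W_Y)$. It is convolution in $s$ with $k_\sigma(s)=\sin(\sigma s)/(\pi s)$. For $\phi\in l_2(W_Y)$ we have $\|\phi\,\mathrm ds\|_M\le\|\phi\|$ and $S(\phi\,\mathrm ds)=\phi$.

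A measure $v$ is *$K$-valued* if $\mathrm dv/\mathrm d|v|\in K$ holds $|v|$-almost everywhere. Equivalently, $(a,v)\ge0$ for every $a\in K^*$. If the cone depends on $t$, this is required on each line $\{t\}\times\mathbb R$.

The dual variables are $y\in l_2(W_E)$ and $K_i^*$-valued measures $v_1\in M_F$, $v_2\in M_V$, $v_3\in M_E$, with $v_3$ carried by the line $t=0$. The dual problem is to minimize $\Phi=\langle y,g\rangle-\langle v_1,b\rangle$ subject to the adjoint system
$$y(t-1)=A^*y(t)-D^*\partial_sy(t)+P^*(Sv_1)(t)+p(t),\quad t\in\mathbb Z_+, \tag{4}$$
$$B^*y+Q^*Sv_1+Sv_2+r=0, \tag{5}$$
where $y(-1)$ stands for $-(Sv_3)(0)$. Admissible dual variables are called *multipliers* of an admissible pair $(x,u)$ if
$$\langle v_1,z\rangle=\langle v_2,u\rangle=\langle v_3,x\rangle=0. \tag{6}$$
The integrands in (6) are nonnegative, so they vanish $|v_i|$-almost everywhere. If $r=g=0$ and the $v_i$ have densities in $l_2(W)$, we recover relations (18)–(20) and the slackness conditions of Dymkov (1997).

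We now pass to a standard form in the variable $w=(x,u,z)$. Put
$$H_0=L_3\times L_2\times L_1,\qquad C_0=K_3\times K_2\times K_1,$$
$$H_t=E\times L_2\times L_1,\qquad C_t=E\times K_2\times K_1\quad(t\ge1).$$
The interior and the dual cone of $C_t$ are taken in $H_t$, so the interior is nonempty. Let $\mathcal H$ and $M$ be the spaces of functions and measures as above whose values at time $t$ lie in $H_t$. Let $\mathcal C=\{w\in\mathcal H:w(t,s)\in C_t\text{ for all }t,s\}$. Define the bounded operator $R:\mathcal H\to l_2(W_{E\times F})$ by
$$(Rw)(t)=\big(x(t+1)-Ax(t)-D\partial_sx(t)-Bu(t),\ \ Px(t)+Qu(t)-z(t)\big).$$
Set $f=(g,b)$, and let $c$ be the projection of $(p,r,0)$ onto $\mathcal H$. The two problems become
$$\langle c,w\rangle\to\max,\qquad Rw=f,\quad w\in\mathcal C, \tag{7}$$
$$\langle\eta,f\rangle\to\min,\qquad R^*\eta=c+S\mu,\quad \mu\in M\text{ is }C_t^*\text{-valued}. \tag{8}$$

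Indeed, a solution of (4), (5) gives the admissible point $\eta=(y,-Sv_1)$, $\mu=(\pi_3v_3,\pi_2v_2,\pi_1v_1)$ of (8), with the same value. Conversely, let $\eta=(y,\zeta)$ and $\mu$ be admissible in (8). Add to the components of $\mu$ the band-limited densities with values in $L_i^\perp\subset K_i^*$ that are determined by $Sv_1=-\zeta$, by (5), and by (4) at $t=0$. This gives a solution of (4), (5) with the same value. The added densities have norm at most a fixed multiple of $\|\eta\|+\|p\|+\|r\|$.

For admissible points of (7) and (8),
$$\langle\eta,f\rangle-\langle c,w\rangle=\langle\mu,w\rangle\ge0, \tag{9}$$
and (6) means that $\langle\mu,w\rangle=0$. In particular, a pair that has multipliers is optimal.

Adding an element of $\operatorname{ran}R^*$ to $c$ shifts $\eta$ and changes the cost in (7) by a constant. The $z$-component $c_z$ of any $c\in\mathcal H$ is removed by adding $R^*(0,c_z)$. Thus the existence of multipliers for all data is equivalent to their existence in (7) for all $f$ and all $c\in\mathcal H$.

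### 2.2. Regularity Conditions and Duality

Let $\mathcal N=\ker R$, and let $\Pi$ be the orthogonal projection onto $\mathcal N$. Translations in $s$ leave $\mathcal N$ invariant, and so do the orthogonal projections onto smaller frequency bands $[-\varepsilon,\varepsilon]$. Hence $\Pi$ commutes with both.

Write $R=R_0+R_1\partial_s$, where $R_0,R_1$ act in the variable $t$ on the space $\ell_2$ of square-summable sequences with terms in $H_t$. On the complexification of $\ell_2$ put $R(\omega)=R_0+i\omega R_1$. Our first condition is the following.

**(C1)** *There is $\gamma>0$ such that $\|R(\omega)h\|\ge\gamma\operatorname{dist}(h,\ker R(\omega))$ for all $h$ and all $|\omega|\le\sigma$.*

Call a unit vector $n\in H_t$ a *normal* of $C_t$ if, for some $a\in C_t$,
$$\{n'\in C_t^*:(n',a)=0\}=\mathbb R_+n. \tag{10}$$
For polyhedral cones these are the inner facet normals. The normals of a product of cones are the normals of its factors, completed by zeros.

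Fix $e_t\in C_t$ such that the unit ball about $e_t$ lies in $C_t$, with $e_t=e_1$ for $t\ge1$. Then $(n,e_t)\ge|n|$ on $C_t^*$, so the base $\{n\in C_t^*:(n,e_t)=1\}$ is compact. By Straszewicz's theorem, a compact convex set in finite dimensions is the closed convex hull of its exposed points (Rockafellar, 1970, §18). Each exposed point of the base is a multiple of a normal: subtracting a suitable multiple of $e_t$ from the exposing functional gives (10). Consequently
$$C_t=\{a\in H_t:(n,a)\ge0\text{ for every normal }n\text{ of }C_t\}. \tag{11}$$

A normal $n$ is *idle* at time $t$ if $(n,w(t,s))=0$ for all $w\in\mathcal N$ and all $s$. The corresponding inequality then has the same slack for all solutions of $Rw=f$. The other normals are *effective*. Let $\Sigma_t$ be the set of effective normals at time $t$, and let $\Gamma_t$ be the closed convex cone that they generate ($\Gamma_t=\{0\}$ if there are none). Our second condition is the following.

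**(C2)** *There is a bounded sequence $\bar w(t)=(\bar x(t),\bar u(t),\bar z(t))\in H_t$ such that*
$$\bar x(t+1)=A\bar x(t)+B\bar u(t),\qquad \bar z(t)=P\bar x(t)+Q\bar u(t), \tag{12}$$
*and $(n,\bar w(t))\ge1$ for all $t\in\mathbb Z_+$ and $n\in\Sigma_t$.*

**Lemma 2.** *Condition (C1) holds if and only if $\operatorname{ran}R^*=\mathcal N^\perp$. In that case $\|h-\Pi h\|\le\|Rh\|/\gamma$ for $h\in\mathcal H$, and every $\xi\in\mathcal N^\perp$ equals $R^*\eta$ for some $\eta$ with $\|\eta\|\le\|\xi\|/\gamma$.*

*Proof.* For a bounded operator $T$ between Hilbert spaces, the inequality $\|Th\|\ge\gamma\operatorname{dist}(h,\ker T)$ says that the spectrum of $T^*T$ misses $(0,\gamma^2)$. It is equivalent to the same inequality for $T^*$, and it holds for some $\gamma>0$ exactly when $\operatorname{ran}T^*=(\ker T)^\perp$.

The Fourier transform in $s$ turns $R^*R$ into multiplication by the norm-continuous function $R(\omega)^*R(\omega)$ on $[-\sigma,\sigma]$. Its spectrum is the union of the spectra of these operators. Indeed, outside the union the resolvents are bounded by compactness. An approximate eigenvector at $\omega_0$, multiplied by the indicator of a short interval at $\omega_0$, is an approximate eigenvector of $R^*R$. The assertions follow. ■

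**Lemma 3.** *Under (C1) and (C2) there is $\kappa$ such that every $\Gamma_t$-valued $\mu\in M$ satisfies*
$$\|\mu\|_M\le\kappa\|\Pi S\mu\|. \tag{13}$$

*Proof.* Let $N\ge1/\sigma$ be an integer. The constants implied by $\lesssim$ do not depend on $N$ or $\mu$. For $j\in\mathbb Z_+$ and $m\in\mathbb Z$, let $\alpha_{jm}$ be the $|\mu|$-measure of the box
$$\Delta_{jm}=\{(t,s):jN\le t<(j+1)N,\ mN\le s<(m+1)N\}.$$
The $\ell_2$-norm of this array satisfies $\|\mu\|_M\le\|\alpha\|\le N\|\mu\|_M$.

Put $\chi(\tau)=\max\{0,1-\operatorname{dist}(\tau,[0,1])\}$ and $\phi(s)=5s^{-2}\sin^2(s/2)$. The function $\phi$ has spectrum in $[-1,1]$ and is at least $1$ on $[0,1]$. Define
$$\theta_j(s)=\sum_m\alpha_{jm}\phi(s/N-m),\qquad\theta(t,s)=\sum_j\chi(t/N-j)\,\theta_j(s).$$
Since $\phi$ is integrable and $\sum_m\phi(\cdot-m)$ is bounded, the Cauchy–Schwarz inequality gives $\|\theta_j\|^2\lesssim N\sum_m\alpha_{jm}^2$. The function $\theta$ has spectrum in $[-1/N,1/N]$, and $\theta\ge\alpha_{jm}$ on $\Delta_{jm}$. Each $t$ involves at most three indices $j$, each $j$ occurs for at most $3N$ values of $t$, and $\chi$ is 1-Lipschitz. Therefore
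$$\|\theta\|\lesssim N\|\alpha\|,\qquad\|\partial_s\theta\|+\|\theta(\cdot+1,\cdot)-\theta\|\lesssim\|\alpha\|.$$

Let $h(t,s)=\theta(t,s)\bar w(t)$, so that $h\in\mathcal H$. By (C2) and the triangle inequality, $(n,\bar w(t))\ge|n|$ for all $n\in\Gamma_t$. Hence
$$\langle\mu,h\rangle\ge\int\theta\,\mathrm d|\mu|\ge\|\alpha\|^2.$$
By (12),
$$(Rh)(t)=\big((\theta(t+1)-\theta(t))\,\bar x(t+1)-\partial_s\theta(t)\,D\bar x(t),\ 0\big).$$
Lemma 2 shows that $\tilde h=h-\Pi h$ satisfies $\|\tilde h\|\lesssim\|\alpha\|$. The spectrum of $\tilde h$ also lies in $[-1/N,1/N]$. Applying Lemma 1 on each line, we obtain
$$|\langle\mu,\tilde h\rangle|\le\sum_{j,m}\alpha_{jm}\sup_{\Delta_{jm}}|\tilde h|\le\sqrt{3/N}\,\|\alpha\|\|\tilde h\|\lesssim N^{-1/2}\|\alpha\|^2.$$
Fix $N$, independently of $\mu$, so large that $|\langle\mu,\tilde h\rangle|\le\|\alpha\|^2/2$. Then
$$\tfrac12\|\alpha\|^2\le\langle\mu,\Pi h\rangle=\langle\Pi S\mu,h\rangle\lesssim N\|\alpha\|\,\|\Pi S\mu\|,$$
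which proves (13). ■

**Lemma 4.** *Assume (C1) and (C2). If (7) has an admissible point and a finite supremum $J^*$, then (8) has an admissible point such that $\mu$ is $\Gamma_t$-valued, $\langle\eta,f\rangle=J^*$, and $\|\eta\|+\|\mu\|_M\le\kappa'\|c\|$. The constant $\kappa'$ depends only on the system.*

*Proof.* Take an admissible $w^1$ and consider the convex cone
$$Z=\{(\Pi S\mu,\ \langle\mu,w^1\rangle+\tau):\ \mu\in M\text{ is }\Gamma_t\text{-valued},\ \tau\ge0\}\subset\mathcal N\times\mathbb R.$$
This cone is closed. Along a convergent sequence in $Z$ the measures are bounded in $M$ by (13), so a subsequence converges vaguely. The limit is $\Gamma_t$-valued, and it lies in $M$ by lower semicontinuity of the variation on open intervals. By Lemma 1 the tails of the pairings with a fixed $w\in\mathcal H$ are uniformly small. These pairings therefore converge, which gives closedness.

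Put $J_1=J^*-\langle c,w^1\rangle$, and suppose that $(-\Pi c,J_1)\notin Z$. Then some $(h,\rho)\in\mathcal N\times\mathbb R$ is nonnegative on $Z$ and satisfies $\langle c,h\rangle>\rho J_1$. Varying $\tau$ gives $\rho\ge0$. Taking single atoms for $\mu$ shows that $h+\rho w^1$ satisfies all effective inequalities.

For $\rho'>\rho$, the function $w^1+h/\rho'$ therefore satisfies the effective inequalities. It satisfies the idle ones because $h\in\mathcal N$. By (11) it is admissible, so $\langle c,h\rangle\le\rho'J_1$. Letting $\rho'\downarrow\rho$ gives a contradiction.

Thus there is a $\Gamma_t$-valued $\mu$ with $\Pi(c+S\mu)=0$ and $\langle c+S\mu,w^1\rangle\le J^*$. By (13), $\|\mu\|_M\le\kappa\|c\|$. Lemma 2 gives $c+S\mu=R^*\eta$ with the required bound on $\eta$. Finally, $\langle\eta,f\rangle=\langle c+S\mu,w^1\rangle\le J^*$, and (9) gives equality. ■

For the converse we need functions that touch the boundary of the cones at prescribed points only. Let $\delta_{t,s}$ be the unit mass at $(t,s)$, and put $\operatorname{sinc}s=(\sin s)/s$.

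**Lemma 5.** *Let $(t_k,s_k,n_k)$ be an at most countable, possibly empty, family. Suppose that $n_k$ is a normal of $C_{t_k}$, the numbers $s_k>0$ are distinct, and $\sum1/s_k\le\sigma/(4\pi)$. Then there is $w^0\in\mathcal C$ with $(n_k,w^0(t_k,s_k))=0$ for all $k$, such that every $C_t^*$-valued $\mu\in M$ with $\langle\mu,w^0\rangle=0$ has the form*
$$\mu=\sum_k\alpha_kn_k\delta_{t_k,s_k},\qquad\alpha_k\ge0. \tag{14}$$

*Proof.* The product $\psi(s)=\operatorname{sinc}(\sigma s/4)\prod_k\operatorname{sinc}(\pi s/s_k)$ converges locally uniformly in $\mathbb C$. Since $|\operatorname{sinc}s|\le e^{|\mathrm{Im}\,s|}$, it has exponential type at most $\sigma/2$. On $\mathbb R$ it is real, bounded and square-integrable, and $\psi(0)=1$.

Let $\Lambda$ be its set of real zeros, which is countable and contains every $s_k$. For $\tau\in\Lambda$, divide $\psi$ by the highest power of $s-\tau$ that divides it, and call the quotient $\psi_\tau$. Then $\psi^2,\psi_\tau^2\in W_{\mathbb R}$, and $\psi_\tau$ vanishes on $\Lambda\setminus\{\tau\}$ but not at $\tau$.

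Let $a_{t_k,s_k}$ be a point satisfying (10) for $n_k$. Put $a_{t,\tau}=e_t$ for the other pairs in $\mathbb Z_+\times\Lambda$. Define
$$w^0(t,s)=\varepsilon_t\psi(s)^2e_t+\sum_{\tau\in\Lambda}\varepsilon_{t,\tau}\psi_\tau(s)^2a_{t,\tau}.$$
The positive coefficients are chosen so small that the whole series converges absolutely in $\mathcal H$, and hence pointwise. Then $w^0(t_k,s_k)$ is a positive multiple of $a_{t_k,s_k}$, and $w^0(t,s)\in\operatorname{int}C_t$ at all other points.

If $\langle\mu,w^0\rangle=0$, then $(\mathrm d\mu/\mathrm d|\mu|,w^0)=0$ almost everywhere with respect to $|\mu|$. So $\mu$ is carried by the points $(t_k,s_k)$, and (10) gives (14). ■

Call a measure *elementary* if it is a finite sum of the form (14) with $n_k\in\Sigma_{t_k}$ and arbitrary real $s_k$.

**Lemma 6.** *Suppose that, for all $c$ and $f$, every optimal solution of (7) has multipliers. Then (C1) holds, and (13) holds for all elementary measures with a common constant $\kappa$.*

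*Proof.* Take $w^0$ from Lemma 5 for the empty family, and put $f=Rw^0$. Every $c\in\mathcal N^\perp$ is constant on the admissible set, so $w^0$ is optimal. Its multipliers have $\mu=0$, whence $c\in\operatorname{ran}R^*$. Lemma 2 gives (C1).

Suppose that the second assertion fails. Then there are elementary measures $\mu_1,\mu_2,\dots$ with
$$\|\mu_j\|_M\ge1,\qquad\|\Pi S\mu_j\|<2^{-j}. \tag{15}$$

We first separate the atoms of each $\mu_j$. For $n\in\Sigma_t$, the vectors $\Pi S(n\delta_{t,s})$, $s\in\mathbb R$, are the translates of one element of $\mathcal N$. This element is nonzero because $n$ is effective. Its translates are linearly independent, since a nontrivial exponential sum cannot vanish on a set of positive measure. Thus any finite-dimensional subspace contains only finitely many of them.

Now move the terms of $\mu_j$ slightly to the right, one after another, each within its cell. We can arrange that the $s_k$ are distinct and that the vectors $\Pi S(n_k\delta_{t_k,s_k})$ belonging to $\mu_j$ are linearly independent. The norm $\|\mu_j\|_M$ does not decrease, and translation is continuous in $\mathcal H$, so (15) is preserved. Let $Y_j$ be the span of these vectors.

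Next translate $\mu_1,\mu_2,\dots$ successively by large positive integers, together with the spaces $Y_j$. This preserves (15). Translates of a fixed vector tend weakly to zero, and each $Y_j$ is finite-dimensional. We can therefore arrange the following:

- the abscissas of different $\mu_j$ lie in different intervals $[m,m+1)$;
- all atoms together satisfy the hypotheses of Lemma 5;
- $|\langle\xi_i,\xi_j\rangle|\le2^{-i-j}\|\xi_i\|\|\xi_j\|$ for $\xi_i\in Y_i$, $\xi_j\in Y_j$, $i\ne j$.

For finite sums with $\xi_j\in Y_j$, the last property gives
$$\Big\|\sum\xi_j\Big\|^2\ge\sum\|\xi_j\|^2-\Big(\sum2^{-j}\|\xi_j\|\Big)^2\ge\frac23\sum\|\xi_j\|^2. \tag{16}$$

Take $w^0$ from Lemma 5 for the family of all atoms. Put $f=Rw^0$ and $c=-\sum_j\Pi S\mu_j$. For admissible $w$ we have $w-w^0\in\mathcal N$, so
$$\langle c,w-w^0\rangle=-\sum_j\langle\mu_j,w\rangle\le0 .$$
Thus $w^0$ is optimal and has multipliers $(\eta,\mu)$. By Lemma 5, $\mu=\sum_j\mu_j'$, where $\mu_j'$ differs from $\mu_j$ only in its coefficients. Moreover, $\sum_j\|\mu_j'\|_M^2=\|\mu\|_M^2<\infty$.

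Applying $\Pi$ to $R^*\eta=c+S\mu$ gives $\sum_j\Pi S(\mu_j'-\mu_j)=0$. By (16) every term is zero, and linear independence yields $\mu_j'=\mu_j$. Then $\|\mu_j'\|_M\ge1$ for all $j$, a contradiction. ■

**Lemma 7.** *If (C1) holds and (13) holds for all elementary measures, then (C2) holds.*

*Proof.* Let $\nu$ be a finitely supported sequence in which each $\nu(t)$ is a finite nonnegative combination of elements of $\Sigma_t$. Let $\Pi_0$ be the orthogonal projection of $\ell_2$ onto $\ker R_0$.

*Step 1: passage to zero frequency.* For positive integers $N,j$, the measure $j^{-1}\sum_t\sum_{k=0}^{jN-1}\nu(t)\delta_{t,k/j}$ is elementary and has norm $\sqrt N\|\nu\|_2$. As $j\to\infty$, its image under $S$ converges in $\mathcal H$ to $\nu\phi_N$, where $\phi_N=k_\sigma*\mathbf 1_{[0,N]}$. Hence
$$\sqrt N\|\nu\|_2\le\kappa\|\Pi(\nu\phi_N)\|.$$
Note that $\|\phi_N\|\le\sqrt N$ and $\|\phi_N'\|\le2\|k_\sigma\|$. By (C1) at $\omega=0$, we can write $\nu=\Pi_0\nu+R_0^*\eta$ with $\eta$ square-summable. Since $R^*=R_0^*-R_1^*\partial_s$,
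$$\nu\phi_N=(\Pi_0\nu)\phi_N+(R_1^*\eta)\phi_N'+R^*(\eta\phi_N).$$
The last term is annihilated by $\Pi$. Dividing by $\sqrt N$ and letting $N\to\infty$, we obtain
$$\|\nu\|_2\le\kappa\|\Pi_0\nu\|_2. \tag{17}$$

*Step 2: passage to $\ell_1$.* Choose $\beta>\|R_0\|^2+\gamma^2$, and put $U=I-R_0^*R_0/\beta$ and $\rho=1-\gamma^2/\beta$. Then $\|U^k-\Pi_0\|\le\rho^k$. As $U$ is block tridiagonal, the $(t,t')$ block of $U^k$ vanishes for $k<|t-t'|$. It follows that
$$\|\Pi_0(t,t')\|\le\rho^{|t-t'|-1}. \tag{18}$$
Let $\theta_j(t)=e^{-\varepsilon|t-j|}$. We have $|1-\theta_j(t)/\theta_j(t')|\le e^{\varepsilon|t-t'|}-1$, so (18) and Young's inequality give
$$\|\Pi_0(\theta_j\nu)-\theta_j\Pi_0\nu\|_2\le\|\theta_j\nu\|_2\sum_{k\in\mathbb Z}\rho^{|k|-1}(e^{\varepsilon|k|}-1).$$
Fix $\varepsilon>0$ so small that the sum is at most $1/(2\kappa)$. Applying (17) to $\theta_j\nu$, we get
$$|\nu(j)|\le\|\theta_j\nu\|_2\le2\kappa\|\theta_j\Pi_0\nu\|_2\le2\kappa\|\theta_j\Pi_0\nu\|_1.$$
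Summation over $j$ gives $\|\nu\|_1\le\kappa_1\|\Pi_0\nu\|_1$, with $\kappa_1$ independent of $\nu$.

*Step 3: separation.* If all $\Sigma_t$ are empty, take $\bar w=0$. Otherwise let $\Omega$ be the convex hull of the sequences that have a single nonzero term $\nu(t)\in\Sigma_t$. On $\Omega$ we have $1\le\sum_t(\nu(t),e_t)\le\max_t|e_t|\,\|\nu\|_1$. By Step 2, $\Pi_0\Omega$ has positive distance from the origin in $\ell_1$.

The Hahn–Banach theorem gives a bounded sequence $\hat w$ with $\langle\hat w,\Pi_0\nu\rangle\ge1$ on $\Omega$. By (18), the sequence $\bar w(t)=\sum_{t'}\Pi_0(t,t')\hat w(t')$ is bounded. By symmetry of $\Pi_0$, it satisfies $(n,\bar w(t))\ge1$ for $n\in\Sigma_t$. Finally, $R_0\Pi_0=0$ and each row of $R_0$ has finitely many nonzero blocks, so $\bar w$ satisfies (12). ■

### 2.3. The Main Result

**Theorem 1.** *For any system (2), (3) with closed convex cones, the following statements are equivalent.*

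**(a)** *For all data $p,r,g,b$, every optimal solution of (1)–(3) has multipliers satisfying (4)–(6).*

**(b)** *There is a constant $\kappa_0$ with the following property. For all data such that (1)–(3) has an admissible pair and $\sup J<\infty$, the dual problem has an optimal solution with*
$$\Phi=\sup J,\qquad\|y\|+\sum_{i=1}^3\|v_i\|_M\le\kappa_0(\|p\|+\|r\|).$$

**(c)** *Conditions (C1) and (C2) hold.*

*Proof.* We use the correspondence with (7), (8) from Section 2.1. Lemma 4 shows that (c) implies (b). Identity (9) shows that (b) implies (a). Lemmas 6 and 7 show that (a) implies (c). ■

**Corollary 1.** *The following statements are equivalent:*

*(i) statement (a) holds with measures $v_i$ that have densities in $l_2(W)$;*

*(ii) statement (a) holds with measures $v_i$ that have no atoms;*

*(iii) condition (C1) holds and every normal is idle at every time.*

*Proof.* Under (iii), condition (C2) is trivial and Lemma 4 gives $\mu=0$. The construction of Section 2.1 then yields (i). Clearly (i) implies (ii).

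Assume (ii). Theorem 1 gives (C1). If $n\in\Sigma_t$, apply Lemma 5 to a single triple $(t,s_1,n)$ with $s_1$ large. Put $f=Rw^0$ and $c=-\Pi S(n\delta_{t,s_1})\ne0$. As in Lemma 6, $w^0$ is optimal. A measure (14) without atoms is zero, so $c\in\operatorname{ran}R^*\cap\mathcal N=\{0\}$, a contradiction. ■

**Corollary 2.** *Let $K_1$ be polyhedral with nonempty interior and inner facet normals $n_1,\dots,n_l$. Let $v_1$ belong to the multipliers of an optimal pair with slack $z$. Then $v_1=\sum_jn_j\mu_j$ with nonnegative scalar measures $\mu_j$, and the following holds for each $t$ and $j$. Either $(n_j,z(t,\cdot))\equiv0$, or $\mu_j(t,\cdot)$ is carried by a discrete set with at most $(\sigma/\pi+o(1))N$ points in $[-N,N]$ as $N\to\infty$.*

*Proof.* By Carathéodory's theorem, $K_1^*$ is a finite union of cones generated by linearly independent subsets of the $n_j$. Hence $\mathrm dv_1/\mathrm d|v_1|$ is a combination of the $n_j$ with bounded, nonnegative Borel coefficients. This defines the $\mu_j$. By (6), $\mu_j(t,\cdot)$ is carried by the real zeros of the nonnegative function $(n_j,z(t,\cdot))\in W_{\mathbb R}$, and these zeros are at least double. By Titchmarsh (1926), a nonzero function in $W_{\mathbb R}$ has at most $(2\sigma/\pi+o(1))N$ zeros, counted with multiplicity, in the disc of radius $N$. ■

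**Remark 1.** If $\operatorname{int}K_1\neq\emptyset$, the class $M_F$ is the largest one in which the dual cost makes sense for all $b$. To see this, take $b(t,s)=e\sum_m\alpha_{tm}\phi(s-m)$. Here $e\in\operatorname{int}K_1$, the array $\alpha\ge0$ is square-summable, and $\phi\in W_{\mathbb R}$ is nonnegative, at least $1$ on $[0,1]$, and $O(s^{-2})$. If a $K_1^*$-valued Radon measure pairs finitely with all such $b$, its cell masses are square-summable.

**Remark 2.** Condition (C1) holds if $\operatorname{int}K_1\ne\emptyset$ and the complexified pair $(A+i\omega D,B|_{L_2})$ is stabilizable for each $|\omega|\le\sigma$. Indeed, a stabilizing feedback shows that $R(\omega)$ is onto. The continuous function $\omega\mapsto\inf_{\|\eta\|=1}\|R(\omega)^*\eta\|$ is then positive on $[-\sigma,\sigma]$.

## 3. Transfer Function Tests for Stable Systems

Call the system *stable* if $A+i\omega D$ has spectral radius less than $1$ for all $|\omega|\le\sigma$. This holds, for instance, when $\|A\|+\sigma\|D\|<1$. By compactness, the powers of $A+i\omega D$ then decay exponentially, uniformly in $\omega$. So (2) has a unique solution in $l_2(W_E)$ for any $x(0)$, $u$ and $g$.

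Suppose also that $\operatorname{int}K_1\ne\emptyset$. Then $\mathcal N$ is parametrized by arbitrary $x(0)\in W_{L_3}$ and $u\in l_2(W_{L_2})$. Hence all normals coming from $K_2$ and $K_3$ are effective. Taking Fourier transforms shows that a normal of $K_1$ is idle at time $t$ exactly when it is orthogonal to
$$QL_2,\qquad P(A+\tau D)^tL_3,\qquad P(A+\tau D)^kBL_2\quad(0\le k<t)$$
for all real $\tau$. In particular, no normal is idle if $QL_2=F$.

Put $G(\lambda)=Q+\lambda P(I-\lambda A)^{-1}B=\sum_{k\ge0}G_k\lambda^k$, and consider the condition
$$G(\lambda)K_2\cap\operatorname{int}K_1\ne\emptyset. \tag{19}$$

**Theorem 2.** *Let the system be stable and $\operatorname{int}K_1\ne\emptyset$.*

*(i) Statements (a) and (b) of Theorem 1 hold if (19) holds for all $\lambda\in[0,1]$. If $K_3=E$, it suffices that (19) hold for $\lambda=1$.*

*(ii) Suppose that no normal is idle at any time. Then (a) implies (19) for $\lambda=1$. If $K_3=\{0\}$, it implies (19) for all $\lambda\in[0,1]$.*

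*Thus, without idle normals, the tests are exact for a free and for a zero initial function.*

*Proof.* Condition (C1) holds by Remark 2.

(i) It suffices to find a bounded solution of (12) with $\bar x(0)\in K_3$ and $\bar u(t)\in K_2$, such that a ball of fixed radius about each $\bar z(t)$ lies in $K_1$. Indeed, we can then add a small multiple of a solution whose initial state and constant control lie in the relative interiors of $K_3$ and $K_2$. After scaling, this gives (C2).

If $K_3=E$ and $G(1)u\in\operatorname{int}K_1$ with $u\in K_2$, take $\bar u=u$ and $\bar x=(I-A)^{-1}Bu$.

Now let (19) hold on $[0,1]$. A partition of unity gives a continuous map $u:[0,1]\to K_2$ with $G(\lambda)u(\lambda)\in\operatorname{int}K_1$. For an integer $N\geq1$, put $\lambda_t=\min\{1,\max\{0,t/N\}\}$, $t\in\mathbb Z$. Let $\theta(0)=1$ and $\theta(t)=\theta(t-1)/\lambda_t$ for $t\ge1$. Then $\theta\ge1$, and $\theta$ is constant for $t\ge N$. Take $\bar x(0)=0$ and $\bar u(t)=\theta(t)u(\lambda_t)$. The solution of (12) is bounded, and
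$$\frac{\bar z(t)}{\theta(t)}=\sum_{k\ge0}\lambda_t\lambda_{t-1}\cdots\lambda_{t-k+1}\,G_k\,u(\lambda_{t-k}).$$
We have $\sum\|G_k\|<\infty$ and $|\lambda_{t-k}-\lambda_t|\le k/N$. Hence the difference between this sum and $G(\lambda_t)u(\lambda_t)$ tends to zero as $N\to\infty$, uniformly in $t$. The points $G(\lambda)u(\lambda)$ form a compact subset of $\operatorname{int}K_1$, so a large $N$ gives the required solution.

(ii) By Theorem 1 and (11), there is a bounded solution of (12) such that the unit ball about $\bar w(t)$ lies in $C_t$. For $0\le\lambda<1$, form the means $u_\lambda=(1-\lambda)\sum\lambda^t\bar u(t)$ and $z_\lambda=(1-\lambda)\sum\lambda^t\bar z(t)$. Then $u_\lambda\in K_2$, the unit ball about $z_\lambda$ lies in $K_1$, and
$$z_\lambda=(1-\lambda)P(I-\lambda A)^{-1}\bar x(0)+G(\lambda)u_\lambda.$$
A cluster point of the bounded family $u_\lambda$ as $\lambda\to1$ gives (19) for $\lambda=1$. If $K_3=\{0\}$, then $\bar x(0)=0$, and (19) follows for $\lambda<1$ as well. ■

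**Remark 3.** If the system is stable and $B$ is injective on $L_2$, then Theorem 1 and Corollary 1 remain true when the data are restricted to $r=g=0$. To remove $g$, subtract from $x$ the response to $g$ with $x(0)=0$, $u=0$, and adjust $b$. This changes neither $x(0),u,z$ nor the dual constraints. The $u$-component of $c$ is removed by adding a suitable $R^*(y,0)$, because $\pi_2B^*$ maps $E$ onto $L_2$.

## 4. A Scalar Example and Concluding Remarks

Let $a,d,\beta$ be real with $a^2+\sigma^2d^2<1$, and consider
$$x(t+1,s)=ax(t,s)+d\,\partial_sx(t,s)+u(t,s), \tag{20}$$
$$\beta x+u\ge b,\qquad u\ge0,\qquad x(0,\cdot)\ge0. \tag{21}$$
No normal is idle. The function $G(\lambda)=1+\beta\lambda/(1-a\lambda)$ is monotone on $[0,1]$, and $G(0)=1$. By Theorem 2 and Remark 3, every optimal solution has multipliers for all $b$ and all costs $\langle p,x\rangle$ if and only if
$$\beta>a-1.$$

Take $\beta=a$, so that multipliers exist. We show that they need not be functions. Choose $\varepsilon>0$ and $\rho<1$ with $|a|+\varepsilon|d|<\rho$. Put $\phi_0(s)=s^{-2}\sin^2(\sigma s/2)$ and $\phi=\phi_0*e^{-\varepsilon|\cdot|}$. Then $\phi\in W_{\mathbb R}$, $\phi>0$ and $|\phi'|\le\varepsilon\phi$. Define
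$$x^0=\rho^t\phi,\qquad u^0=\rho^t\big((\rho-a)\phi-d\phi'\big),\qquad b=ax^0+u^0-\rho^t\phi_0.$$
The pair $(x^0,u^0)$ solves (20), and $x^0$, $u^0$ and $ax^0+u^0$ are everywhere positive. Its slack $z^0=\rho^t\phi_0$ vanishes exactly at $s_k=2\pi k/\sigma$, $k\ne0$. The pair $(2x^0,2u^0)$ satisfies all inequalities in (21) strictly.

Let $v=\sum_t\sum_{k\ne0}\alpha_{tk}\delta_{t,s_k}$ with arbitrary positive square-summable coefficients. Define $p$ by
$$\langle p,x\rangle=-\langle Sv,\ x(\cdot+1,\cdot)-d\,\partial_sx\rangle .$$
On admissible pairs, $J=-\langle v,b\rangle-\langle v,z\rangle$. Hence $(x^0,u^0)$ is optimal.

By (6), any multipliers have $v_2=v_3=0$, and $v_1$ is carried by the points $(t,s_k)$. Pairing $R^*\eta=c+S\mu$ with $(x,u,z)\in\mathcal N$ gives $\langle v_1-v,z\rangle=0$. Here $z$ can be any element of $l_2(W_{\mathbb R})$: since $\sigma|d|<1$, we can solve $x(t+1)=d\,\partial_sx(t)+z(t)$ and put $u=z-ax$. Choosing $z=\operatorname{sinc}(\sigma(s-s_k))$ on one line and zero on the others shows that $v_1=v$.

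The multiplier $v_1$ is therefore unique and purely atomic, although the system is stable, the cones have interior points, and the problem is strictly feasible. Its atoms attain the density bound of Corollary 2. Their masses form an arbitrary positive square-summable array, so the exponent $2$ in the definition of $M_Y$ cannot be lowered.

Theorem 1 concerns all data at once, so particular problems may have multipliers even when (C1) or (C2) fails. Outside the cases of Section 3, these two conditions concern 1-D systems on a half-line, and we do not claim a finite test for them. The necessity of (C2) depends on moving atoms continuously in $s$, and it does not carry over to the discrete systems in Theorem 3 of Dymkov (1997). For example, the two-sided bound $0\le u\le-b$ violates (C2) in a stable system. On a lattice, however, the positive and negative parts of $r$ are multipliers for maximizing $\langle r,u\rangle$ under this bound.
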